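# A TWO-THIRDS LAW FOR ℓ₁ MULTIPATH MITIGATION IN RANDOM INTEGER-DELAY CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectrum of an Auto-Regressive (AR) source received through multipath can be estimated by seeking the short filter that minimizes the ℓ₁ norm of the filtered autocorrelation. We determine how many reflections this method tolerates. The setting is one noiseless sensor, a source of fixed order, and a random channel with about $M$ paths, having independent Gaussian gains of comparable variances and integer delays in $[1,Q]$, where $1\ll M\ll Q$. For uniformly spread delays, the probability that the method is consistent tends to one if and only if $M=o(Q^{2/3})$. Consistency therefore survives far beyond $M\approx\sqrt Q$, after which the sequence that is supposed to be sparse occupies almost every lag. We obtain the limiting success probability throughout the critical window. Above the window the asymptotic error is at least of order $Q^{-1/2}$, which the ordinary Yule-Walker estimate already attains. We also find the threshold for arrival densities with power-law ends. For a quadratically growing density it is $Q^{4/5}$.

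## 1. INTRODUCTION

Reflections bias the classical Yule-Walker (Y-W) estimate of an AR spectrum. Yeredor [1] proposed to remove the bias by convolving the received autocorrelation with a short filter and minimizing the ℓ₁ norm of the output. The correct filter cancels the source's poles and leaves the autocorrelation of the channel, which is sparse when the reflections are few. The method, named SPARE, performed well in simulations, but its consistency under multipath was left open.

In a sequel [2], Yeredor derived conditions for consistency by perturbing the ℓ₁ norm about the desired solution, and showed that they hold for sufficiently sparse reflections. That perturbation is also our starting point. Related guarantees exist for ℓ₁ inverse filtering of a signal itself. Saligrama and Zhao [3] treat well-separated spikes. Sun and Donoho [4] find a phase transition for independent Bernoulli-Gaussian samples with a fixed proportion of zeros. To our knowledge, the number of paths at which SPARE breaks down has not been determined.

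Since $M$ paths produce about $M^2$ correlation taps, the sparsity argument suggests a limit of $M\approx\sqrt Q$ for a delay spread $Q$. We show that for random integer delays and Gaussian gains the true limit is much higher.

The reason is as follows. At the correct filter, the occupied lags give the criterion a random slope of order $M$, while the empty lags resist any perturbation. For uniform delays and $M\gg\sqrt Q$, the empty lags are concentrated near $\pm Q$, in zones of width about $Q^2/M^2$. These small zones suffice to pin down the filter until $Q^2/M^2\approx M$. The threshold belongs to the ℓ₁ criterion and is not a limit of identifiability, since the Modified Y-W equations remain available if a bound on $Q$ is supplied.

The main difficulty is the random slope. It is a discontinuous function of $Q$ dependent lags, generated by only $M\ll Q$ gains. We bound it by a sign-flipping argument on a sparse graph, and then identify its limit, which is not Gaussian. The latter step follows the scheme of polynomial approximation and diagram counting of Breuer and Major [6]. The closest limit theorem that we know is that of Katz and Ramirez [5], for the sum of squared autocorrelations of a dense binary sequence.

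## 2. PROBLEM FORMULATION

Let the source be a stable AR process of order $P\ge1$, with autocorrelation $R$. Let $h$ be the symmetric filter on $[-P,P]$ with $h*R=\delta$. Its frequency response is the reciprocal of the source's spectrum. After a channel with real taps $b_1,\dots,b_Q$, the autocorrelation is $r=\beta*R$, where

$$\beta_\ell=\sum_a b_ab_{a+\ell},\qquad h*r=\beta .$$

Fix $K\ge P$, and let $L\ge Q$ be any finite integer. SPARE solves

$$\min_{\tilde h}\ \sum_{|\ell|\le L}|(\tilde h*r)[\ell]|\qquad\text{s.t.}\quad(\tilde h*r)[0]=1 \tag{1}$$

over symmetric filters on $[-K,K]$. We call it *exact* if $h/\beta_0$ is the unique minimizer.

Our channel model is

$$b_a=\xi_a\sqrt{v(a/Q)}\,g_a,\qquad \Pr(\xi_a=1)=1-\Pr(\xi_a=0)=\rho\,\varphi(a/Q),\qquad\rho=M/Q. \tag{2}$$

The $g_a$ are standard normal, and all the $\xi_a,g_a$ are independent. A site $a$ is *occupied* if $\xi_a=1$. The power profile $v$ is continuous and strictly positive on $[0,1]$. The arrival density $\varphi$ is a continuous probability density on $[0,1]$, positive on $(0,1)$, with

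$$\varphi(x)\sim c_0x^{\alpha_0},\qquad\varphi(1-x)\sim c_1x^{\alpha_1}\qquad(x\downarrow0)$$

for some $c_0,c_1>0$ and $\alpha_0,\alpha_1\ge0$. We set $w=\varphi v$, extend it by zero, and scale the channel so that $\int w=1$.

**Throughout, $M\to\infty$ and $\rho\to0$, with the source, $K$, $\varphi$ and $v$ fixed.** Positive constants $c,C$ may depend on these fixed objects. We write $g,g'$ for independent standard normal variables, and take $\operatorname{sgn}0=0$.

With $\mathrm B$ the Beta function, define

$$n=\frac{M^2}{Q},\qquad\gamma=1+\alpha_0+\alpha_1,\qquad c_*=c_0c_1\mathrm B(1+\alpha_0,1+\alpha_1),$$

$$W=Q(c_*n)^{-1/\gamma},\qquad\theta=\frac MW=\Big(c_*\frac{M^{\gamma+2}}{Q^{\gamma+1}}\Big)^{1/\gamma}. \tag{3}$$

For $\ell\neq0$, let $n_\ell\le Cn$ be the expected number of pairs of occupied sites at distance $|\ell|$. Comparison with a Beta integral gives

$$n_{Q-k}\asymp(k/W)^\gamma\quad(2\le k<Q),\qquad n_{Q-k}\sim(k/W)^\gamma\quad(1\ll k\ll Q). \tag{4}$$

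The upper bound also holds for $k=1$. Thus, when $n\to\infty$, $W$ is the width of the zone in which a lag typically receives less than one pair.

We shall use the following elementary facts. First, $\beta_0/M\to1$ in $L^2$. Second, the $\beta_\ell$ with $\ell>0$ are centered and uncorrelated, and any fixed-order joint cumulant of them that involves $\beta_\ell$ is $O(n_\ell)$. This is because only connected arrangements of pairs contribute, and one pair determines such an arrangement up to boundedly many choices.

Consequently, if $n\to\infty$, the variables $z_\ell=\beta_\ell/\sqrt n$ have bounded moments. Finitely many of them, at distinct positive lags, are asymptotically independent and normal. When $\ell/Q\to t$, the limiting variance is

$$\psi(t)=\int w(x)w(x+t)\,dx .$$

## 3. THE THRESHOLD FOR ℓ₁ MINIMIZATION

Let $V$ be the space of sequences $u=\tilde h*R$ with $u_0=0$. It has dimension $K$, and its elements are symmetric, with $|u_j|\le Ce^{-c|j|}\|u\|_1$. The feasible filters in (1) are parametrized by $u\in V$ through

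$$\beta_0\,\tilde h*R=(1-\tau(u))\delta+u,\qquad\tau(u)=\sum_ju_j\beta_j/\beta_0 .$$

The criterion, multiplied by $\beta_0$, becomes the convex function

$$F(u)=\sum_{|\ell|\le L}\big|(1-\tau(u))\beta_\ell+(u*\beta)_\ell\big| .$$

The correct filter corresponds to $u=0$. There the derivative in direction $u$ is $2\sum_{j\ge1}u_jY_j+Z(u)$, where

$$Y_j=\sum_\ell\operatorname{sgn}(\beta_\ell)\beta_{\ell+j}-\frac{\|\beta\|_1}{\beta_0}\beta_j,\qquad Z(u)=\sum_{|\ell|\le L,\ \beta_\ell=0}|(u*\beta)_\ell| . \tag{5}$$

When $Z$ is a norm on $V$, put

$$\Lambda=\max_{u\in V\setminus0}\frac{2\,|\sum_{j\ge1}u_jY_j|}{Z(u)} .$$

If $\Lambda<1$, SPARE is exact. If $\Lambda>1$, the correct filter is not a minimizer.

This also decides consistency for a fixed channel, when $r$ is replaced by a consistent estimate. The minimizers stay bounded, because the Toeplitz matrices of $r$ are positive definite. If $\Lambda<1$, then $F(u)-F(0)$ is at least a positive multiple of $\|u\|_1$, so an error $\epsilon$ in $r$ moves the minimizer by $O(\epsilon)$. If $\Lambda>1$, all limit points minimize (1), so the estimate is inconsistent.

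We now describe the limits of the two terms in (5). For $|t|,|t'|<1$, let

$$\kappa(t)=\sqrt{\frac2{\pi\psi(t)}},\qquad\Phi(x)=2\int_{-1}^1\kappa(t)w(x+t)\,dt,\qquad\lambda=\int_{-1}^1\kappa\psi,$$

$$\Psi(t,t')=\int w(x)w(x+t)w(x+t')w(x+t+t')\,dx .$$

Let $(X_j,G_j)$, $j\ge1$, be independent centered Gaussian pairs with

$$EX_j^2=\int w^2,\qquad EX_jG_j=\int w^2\Phi,\qquad EG_j^2=1+\frac2\pi+\int w^2\Phi^2+2\iint\kappa(t)\kappa(t')\Psi(t,t')\,dt\,dt' . \tag{6}$$

These are finite, since each factor $\kappa(t)$ is compensated by a factor $O(\sqrt{\psi(t)})$ from the $x$-integral. Set

$$y_j=\operatorname{sgn}(X_j)+G_j-\lambda X_j .$$

Next, let $\zeta_j(s)$, $j\ne0$, be independent, each a sum of a Poisson($s^\gamma$) number of independent copies of $\sqrt{v(0)v(1)}\,gg'$. Define a norm on $V$, and then a function of $\theta$, by

$$\mathcal N(u)=\int_0^\infty e^{-s^\gamma}E\Big|\sum_{j\ne0}u_j\zeta_j(s)\Big|\,ds,$$

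$$\mathcal P(\theta)=\Pr\Big\{\theta\,\Big|\sum_{j\ge1}u_jy_j\Big|<\mathcal N(u)\ \text{ for all }u\in V\setminus0\Big\}. \tag{7}$$

**Theorem 1.** *Under model (2), with $M\to\infty$ and $M/Q\to0$,*

$$\Pr(\text{SPARE is exact})=\mathcal P(\theta)+o(1).$$

*With probability $1-\mathcal P(\theta)+o(1)$, the correct filter is not a minimizer. The function $\mathcal P$ is continuous and decreases strictly from $1$ to $0$ on $(0,\infty)$. In particular, the probability of exactness tends to one if and only if*

$$M/Q^{(\gamma+1)/(\gamma+2)}\to0,$$

*and it tends to zero if and only if this ratio tends to infinity.*

**Theorem 2.** *Assume in addition that $\theta\to\infty$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, with probability at least $1-\epsilon-o(1)$, every minimizer of (1) makes an angle of at least $c_\epsilon Q^{-1/2}$ with $h$.*

For comparison, $r[k]/\beta_0-R[k]=\sum_{j\neq0}R[k-j]\beta_j/\beta_0=O_P(Q^{-1/2})$. The Y-W coefficients computed from $r$ therefore have error $O_P(Q^{-1/2})$. Below the threshold SPARE removes this bias entirely, and above it SPARE does not improve on this order.

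Theorem 1 rests on two propositions, proved in Sections 4 and 5.

**Proposition 1.** *For every $c>0$, $\sum_{j\ge1}e^{-cj}|Y_j|=O_P(M)$. If $n\to\infty$, any finite collection of the $Y_j/M$ converges jointly in distribution to the corresponding $y_j$.*

**Proposition 2.** *If $n\to\infty$, then $Z(u)/(2W)\to\mathcal N(u)$ in probability, uniformly on the unit sphere of $V$. If $n$ is bounded, the minimum of $Z(u)/M$ on that sphere tends to infinity in probability.*

*Proof of Theorem 1.* By (6) and Cauchy-Schwarz, the conditional variance of $G_j$ given $X_j$ is at least $1+2/\pi$. Given all the $X_j$, the functional $u\mapsto\sum u_jy_j$ is thus a nondegenerate Gaussian vector in the dual of $V$. Its dual norm $\Lambda_*$ with respect to $\mathcal N$ has no atoms and has full support on $(0,\infty)$. Since $\mathcal P(\theta)=\Pr(\theta\Lambda_*<1)$, the stated properties of $\mathcal P$ follow.

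By passing to subsequences, we may assume that $n\to\infty$ or that $n$ is bounded. In the first case, the propositions show that $\Lambda/\theta$ converges in distribution to $\Lambda_*$. In the second, $\theta\to0$ and $\Lambda\to0$ in probability. Both cases give the assertion. □

## 4. THE OCCUPIED LAGS

Call $p=(p_t)$ *admissible* if $p_t$ is an odd polynomial of bounded degree, whose coefficients are continuous in $t$ and vanish outside a compact subset of $(0,1)$. Put

$$\eta(t)=\big\|\operatorname{sgn}g-p_t\big(\sqrt{\psi(t)}\,g\big)\big\|_{L^4}.$$

Polynomials are dense in $L^4$ of the normal law. Using a cutoff in $t$, we can therefore make $\int_0^1\eta^2$ arbitrarily small.

**Lemma 1.** *For $j\ne0$, let*

$$f_\ell(x)=\operatorname{sgn}x-p_{\ell/Q}(x/\sqrt n),\qquad S_j=\sum_{2|j|<\ell<Q}f_\ell(\beta_\ell)\beta_{\ell+j}.$$

*If $p=0$, then $ES_j^2\le CM^2$, uniformly in $j$. If $n\to\infty$ and $j,p$ are fixed, then $\limsup ES_j^2/M^2\le C\int_0^1\eta^2$, with $C$ independent of $p$.*

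*Proof.* The diagonal terms of $ES_j^2$ obey these bounds. For $p=0$ use $E\beta_{\ell+j}^2\le Cn$, and otherwise use Hölder's inequality and the normal limit of $z_\ell$.

For $\ell\ne\ell'$, expand $\beta_{\ell+j}\beta_{\ell'+j}$ over the *marked pairs* $(a,\bar a)$ and $(a',\bar a')$, where $\bar a=a+\ell+j$ and $\bar a'=a'+\ell'+j$. We must sum the expectations of

$$T=E\big[b_ab_{\bar a}b_{a'}b_{\bar a'}\,f_\ell(\beta_\ell)f_{\ell'}(\beta_{\ell'})\,\big|\,\xi\big].$$

Let $\mathcal G$ be the graph that joins occupied sites at distance $\ell$ or $\ell'$. Reversing the signs of all gains in one component preserves $\beta_\ell$ and $\beta_{\ell'}$. Hence $T=0$ unless each component contains an even number of the four marked sites, counted with multiplicity. In that event two self-avoiding paths of $\mathcal G$, possibly of length zero, join the marked sites in pairs.

Call the union of two such paths and the two marked pairs a *figure*, and let $\nu$ be its number of sites. We take a union bound over figures. Conditioning on a figure being occupied changes $\beta_\ell$ and $\beta_{\ell'}$ by $O(\nu)$ in every $L^q$. Under this conditioning, any fixed moment of the $f$-factors is at most $C_p\nu^{C_p}$.

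*Case 1: the sites can be paired using a single edge length, say $\ell$.* As $0<|j|<\ell$, the sites $a$ and $\bar a$ are incongruent modulo $\ell$. So disjoint paths lead from them to $\{a',\bar a'\}$. The values $a,\ell$ and the two signed path lengths determine the figure and $\ell'$. Since $\ell'\neq\ell$, we have $\nu\ge3$. The total contribution is at most

$$Q^2\sum_{\nu\ge3}C_p\nu^{C_p}(C\rho)^\nu=O(\rho M^2).$$

*Case 2: the sites can be paired, but not using a single length.* Let $x$ and $x'$ be the parts of $\beta_\ell$ and $\beta_{\ell'}$ carried by the components that meet the marked sites. In $T$ we may replace the two $f$-factors by

$$\Delta=f_\ell(\beta_\ell)-f_\ell(\beta_\ell-x),\qquad\Delta'=f_{\ell'}(\beta_{\ell'})-f_{\ell'}(\beta_{\ell'}-x').$$

To see this, note that the graph of $\ell'$-edges alone has a component containing an odd number of marked sites. Flipping it preserves $\beta_{\ell'}$, $\beta_\ell-x$ and $\beta_{\ell'}-x'$. This kills both correction terms containing $f_\ell(\beta_\ell-x)$. The remaining one vanishes by the symmetric argument.

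Among the other components, let $m$ consist of a single $\ell$-edge, and let $I$ be their contribution to $\beta_\ell$. Define $m'$ and $I'$ likewise. Given $\xi$, the variables $I$ and $I'$ are independent of each other and of all remaining gains.

In law, $I=\chi g$, where $\chi$ is independent of $g$ and $\chi^2$ dominates $c$ times a chi-squared variable with $m$ degrees of freedom. For $m\ge3$ we have $E\chi^{-2}\le C/m$, and

$$\frac d{ds}Ef_\ell(s+I)=E\big[f_\ell(s+\chi g)\,g/\chi\big].$$

Apply Cauchy-Schwarz to this identity, or the triangle inequality if $m\le2$. This gives

$$|E_I\Delta|\le C\frac{1+|x|}{\sqrt{1+m}}\big(E_{I,\vartheta}\,f_\ell(\beta_\ell-\vartheta x)^2\big)^{1/2}, \tag{8}$$

where $\vartheta$ is an independent variable that is $0$, $1$ or uniform on $[0,1]$, each with probability $1/3$.

Condition now on the figure being occupied. Since degrees are at most four and $\rho\to0$, the components meeting it are dominated by $\nu$ subcritical branching processes. Hence $\|x\|_{L^q}\le C_q\nu$.

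To bound $m$ from below, call a possible $\ell$-edge together with its at most six neighboring sites a *cell*. Each cell meets boundedly many others. By coloring, there is a disjoint family of cells whose edge probabilities sum to at least $cn_\ell$. At most $\nu$ of them meet the figure. In each of the rest, the edge is present and isolated with at least half its edge probability. Thus

$$m\ \text{ dominates a sum of independent indicators with mean at least }\ cn_\ell-\nu . \tag{9}$$

It follows that $\|(1+m)^{-1/2}\|_{L^q}\le C_q\sqrt{\nu/n_\ell}$. By (8), its primed version and Hölder's inequality, the conditional expectation of $|T|$ on Case 2 is at most

$$C\nu^C\,\frac{\eta^*_\ell\,\eta^*_{\ell'}}{\sqrt{n_\ell n_{\ell'}}},\qquad\eta^*_\ell=\|f_\ell(\beta_\ell-\vartheta x)\|_{L^4}\le C_p\nu^{C_p}. \tag{10}$$

It remains to count figures. For given $\ell,\ell'$ there are at most $C^\nu$ shapes with $\nu$ sites, up to translation of their connected parts.

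Suppose that the figure is disconnected. The path from $a$ to $\bar a$ uses an $\ell'$-edge, and the other path uses an $\ell$-edge. The expected number of placements is therefore at most $(C\rho)^{\nu-4}n_\ell n_{\ell'}$. The first path also gives $\ell+j=k\ell+k'\ell'$ with $k'\ne0$, so $\ell$ and the step sequence determine $\ell'$. The value $\nu=4$ would require $\ell+j=\ell'$ and $\ell'+j=\ell$, which is impossible. By (10), these figures contribute $O(\rho Qn)=O(\rho M^2)$.

Suppose that the figure is connected. It contains both edge lengths, so the expected number of placements is at most $(C\rho)^{\nu-2}\min(n_\ell,n_{\ell'})$. Moreover $\nu\ge4$. Indeed, if $\nu=3$, the marked pairs share one site, and the other two sites are not adjacent, as that would be Case 1. Both marked pairs must then be edges, which gives the impossible inclusion $\{\ell+j,\ell'+j\}\subset\{\ell,\ell'\}$.

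Connected figures with $\nu\ge5$ thus contribute $O(\rho^3Q^2)=O(\rho M^2)$. Those with $\nu=4$ contribute at most $C\rho^2(\sum_\ell\eta_\ell^*)^2$, where $\eta_\ell^*$ is maximized over these figures. If $p=0$, then $\eta^*_\ell\le1$, and no constant above depends on $j$. If $n\to\infty$, the normal limit of $z_\ell$ gives $\eta_\ell^*\to\eta(t)$ as $\ell/Q\to t\in(0,1)$. Dominated convergence completes the proof. □

For admissible $p$, define

$$G_j^p=Q^{-1/2}\sum_{\ell>0}p_{\ell/Q}(z_\ell)(z_{\ell+j}+z_{\ell-j}).$$

**Lemma 2.** *If $n\to\infty$, finitely many of the pairs $(z_j,G_j^p)$, $j\ge1$, converge jointly to independent centered Gaussian pairs. Their covariances tend to (6) as $\int\eta^2\to0$.*

*Proof.* We study joint cumulants of *short* variables $z_j$ and *long* variables

$$Q^{-1/2}\sum_\ell\phi(\ell/Q)\,z_\ell^k\,z_{\ell+j},$$

where $k$ is odd, $j\ne0$, and $\phi$ is continuous with compact support in $(0,1)$.

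Take $m$ long variables and any number of short ones, and expand in the taps. The $i$-th long variable supplies $k_i$ *plain* edges of length $\ell_i$ and one *marked* edge of length $\ell_i+j_i$. A short variable supplies one short edge. Group the terms by the coincidences among their endpoints.

Each resulting pattern is a multigraph with $\nu$ vertices, $e$ edges and $N_c$ components. Its cumulant is $O(\rho^\nu)$. It vanishes unless all degrees are even and the variables are connected through shared vertices. In particular, $e\ge\nu$.

The positions and lags range over an affine space of dimension $N_c+d$, where $d$ is the dimension of its projection on $(\ell_1,\dots,\ell_m)$. We regard them as affine functions on this space, and discard patterns that are not realized for large $Q$. Then no $\ell_i$ is constant, and parallel edges have identical lengths. Since $\rho=\sqrt{n/Q}$, a pattern contributes

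$$O\big(Q^{N_c+d-(\nu+m)/2}\;n^{(\nu-e)/2}\big). \tag{11}$$

*The exponent of $Q$ is nonpositive.* Put two long variables in the same class if their lags differ by a constant. Choose $d$ classes whose lags are linearly independent modulo constants, and let $d_1$ of these be singletons. Then $m\ge2d-d_1$.

The marked edge of a chosen singleton is parallel to no other edge. Its plain edges are parallel only to each other, so one bundle of them has odd multiplicity. Give charge $1/2$ to the marked edge and $1/2$ to one edge of this bundle. As all degrees are even, each charged edge lies on a cycle of length at least three.

Consider a component with $\nu'$ vertices and total charge $\sigma$, coming from $k$ different singletons. We claim that $\sigma\le\nu'-2$. This is clear for $k=0$, so let $k\geq1$. The differences of the component's positions span a space of dimension at most $\nu'-1$, which contains $k$ functions independent modulo constants.

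- If some singleton has both charged edges in the component, this space also contains a nonzero constant $j_i$. Then $\sigma\le k\le\nu'-2$.
- Otherwise $\sigma=k/2$ and $\nu'\ge\max(3,k+1)$, which again gives the claim.

Summing over components yields $\nu-2N_c\ge d_1\ge2d-m$, as required.

*The surviving patterns.* By (11), a pattern has a nonzero limit only if $e=\nu$ and all the preceding inequalities are equalities. Then every component is a cycle or a double edge. The chosen classes are all the classes, and each has at most two members.

By independence of their lags, each class supplies an even number of edges to each cycle. A charged cycle therefore satisfies $\nu'\ge2k\ge2\sigma=2\nu'-4$. It is either a four-cycle made of the charged edges of two singletons, or a triangle made of the charged edges of one singleton and a short edge. Uncharged components are double edges, which stay within one class or join two short variables.

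A connected surviving pattern thus involves exactly two variables. Its contribution converges as a Riemann sum. All cumulants of other orders tend to zero, which proves joint normality.

*The covariances.* Let $\kappa_p(t)=Ep_t'(\sqrt{\psi(t)}g)$, extended evenly. Patterns made only of double edges give Wick's formula for independent Gaussian $z_\ell$. They contribute $\psi(0)=\int w^2$ to the variance of $z_j$, and

$$2\int_0^1\big(\psi\,Ep_t(\sqrt\psi\,g)^2+\psi^2\kappa_p^2\big)\,dt \tag{12}$$

to that of $G_j^p$. They produce no other covariance.

In a triangle or four-cycle, each long variable has one plain edge on the cycle, and its other plain edges are paired with each other. This replaces $p_t(z)$ by $\kappa_p(t)z$. The cycle closes only if the two indices $j$ have equal absolute values, so different pairs are asymptotically uncorrelated. The cycle contributions can now be read from

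$$\frac1{M\sqrt n}\sum_{\bar a'-a'=\bar a-a+j}\kappa_p\Big(\frac{\bar a-a}Q\Big)\,b_ab_{\bar a}b_{a'}b_{\bar a'} .$$

In the terms with $a=a'$ or $\bar a=\bar a'$, the squared tap is replaced by its mean. They act as $n^{-1/2}\sum_a\Phi_p(a/Q)b_ab_{a+j}$, where $\Phi_p$ is $\Phi$ with $\kappa_p$ in place of $\kappa$. This gives variance $\int w^2\Phi_p^2$, and covariance $\int w^2\Phi_p$ with $z_j$.

A monomial with four distinct sites occurs four times, with total coefficient asymptotic to $2\kappa_p(t)+2\kappa_p(t')$. These monomials give variance $\iint(\kappa_p(t)+\kappa_p(t'))^2\Psi$. Its square terms equal $2\int_{-1}^1\kappa_p^2\psi^2$ and are double-edge patterns, already counted in (12). The new contribution is $2\iint\kappa_p(t)\kappa_p(t')\Psi$.

Finally, Gaussian integration by parts gives $|\kappa_p-\kappa|\sqrt\psi\le\eta$ on $(0,1)$. So these integrals tend to those in (6), and (12) tends to $2(1+2/\pi)\int_0^1\psi=1+2/\pi$. □

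*Proof of Proposition 1.* With $p=0$ in the definition of $S_{\pm j}$,

$$\sum_\ell\operatorname{sgn}(\beta_\ell)\beta_{\ell+j}=\operatorname{sgn}(\beta_j)\beta_0+S_j+S_{-j}+E_j .$$

Here $E_j$ collects the $4j$ remaining terms, so $E|E_j|\le CjM/\sqrt Q$. Cauchy-Schwarz gives $\|\beta\|_1/\beta_0=O_P(\sqrt Q)$, and also $E|\beta_j|\le CM/\sqrt Q$. Together with Lemma 1, these bounds prove the first assertion.

Now let $n\to\infty$. Pairwise asymptotic independence of the $z_\ell$ gives $\|\beta\|_1/(Q\sqrt n)\to\lambda$ in probability. Hence

$$Y_j/M=\operatorname{sgn}(z_j)+(S_j+S_{-j})/M-\lambda z_j+o_P(1).$$

By Lemma 1, the middle term differs from $G_j^p$ by at most $C(\int\eta^2)^{1/2}+o(1)$ in $L^2$. Apply Lemma 2, and then let $\int\eta^2\to0$. □

## 5. THE EMPTY LAGS

*Proof of Proposition 2.* Suppose first that $n\to\infty$. Then $W\to\infty$, $W=o(Q)$ and $M/W\le C\rho n$. By symmetry it suffices to consider positive lags.

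Almost surely, $\beta_\ell=0$ exactly when no occupied pair has length $\ell$. The possible pairs split into two matchings, so this has probability at most $e^{-n_\ell/2}$. By Cauchy-Schwarz and (4), if $\ell=Q-k>0$ and $\ell+j\ne0$, then

$$E\big[1_{\{\beta_\ell=0\}}|\beta_{\ell+j}|\big]\le Ce^{-c(k_+/W)^\gamma}\big((k+|j|)_+/W\big)^{\gamma/2}. \tag{13}$$

The central tap $\beta_0$ contributes at most $CM(e^{-cn}+e^{-cQ})=o(W)$ in expectation. Thus we may restrict $u$ to $|j|\le J$ and the lags to $W/J\le k\le JW$. The expected error in $Z/W$, maximized over unit $u$, tends to zero as first $Q$ and then $J$ grow.

Consider two windows of $2J+1$ lags, centered at $Q-k$ and $Q-k'$, with $|k-k'|>2J$, $k/W\to s$ and $k'/W\to s'$. The expected number of occupied pairs with lengths in these windows is bounded. The probability that two of them share a site is $O(\rho)$.

By their factorial moments, the counts at the individual lags converge to independent Poisson variables with means $s^\gamma$ and $s'^\gamma$. All the sites involved are within $o(Q)$ of the ends of the channel. The taps therefore converge to independent copies of $\zeta(s)$ and $\zeta(s')$, with bounded fourth moments.

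It follows that the truncated sum, divided by $W$, has vanishing variance and a mean converging to the truncated integral $\mathcal N(u)$. Pointwise convergence of seminorms on a finite-dimensional space is uniform on the unit sphere. Letting $J\to\infty$ proves the first assertion.

Suppose now that $n$ is bounded. There is $J$ such that every unit $u\in V$ has $|u_k|\ge c$ for some $1\le k\le J$. Fix a small $\epsilon>0$, and consider the occupied pairs with $a\le\epsilon Q$ and $\bar a>(1-\epsilon)Q$. Their expected number $\mu$ is at least $c_\epsilon M^2$. The sum of $|b_ab_{\bar a}|$ over them is a product of two independent sums. With probability tending to one it exceeds $c\mu$, where $c$ does not depend on $\epsilon$.

Call such a pair, of length $\ell$, *lonely* if no other occupied pair has length within $J$ of $\ell$. For a lonely pair, $\beta_{\ell-k}=0$ and

$$|(u*\beta)_{\ell-k}|\ge c|b_ab_{\bar a}|-C\sum_{i\ne0}e^{-c|i|}|\beta_{\ell+i}| .$$

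Given the pair, the expected number of other pairs of length $\ell+i>0$ is at most $C(\epsilon+|i|/Q+\rho)$. So both the probability that the pair is not lonely and the expectation of the last sum are at most $C\epsilon+o(1)$.

Summing over pairs and using Markov's inequality gives $\min_uZ(u)\ge c\mu$ with probability at least $1-C\epsilon-o(1)$. Since $\mu/M\to\infty$ and $\epsilon$ is arbitrary, the second assertion follows. □

## 6. THE ERROR ABOVE THE THRESHOLD

*Proof of Theorem 2.* Here $n\to\infty$ and $W=o(M)$. Fix $u\in V$ with $\|u\|_1=1$, and put

$$D(t)=\sum_{|\ell|\le L}\big(|\beta_\ell+t(u*\beta)_\ell|-|\beta_\ell|-t\operatorname{sgn}(\beta_\ell)(u*\beta)_\ell\big).$$

This function is convex and nonnegative, with $D(0)=0$. Since $|\tau(u)|\le1$, for $|t|\le1/4$ we have

$$F(tu)-F(0)\le2t\sum_{j\ge1}u_jY_j+2D(2t). \tag{14}$$

Convexity of each summand in its perturbation also gives

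$$D(t)\le2|t|\sum_j|u_j|\sum_\ell|\beta_{\ell+j}|\,1\{|\beta_\ell|\le|t\beta_{\ell+j}|\}.$$

For $|t|<1$, the terms with $\ell=0$ or $|\ell+j|=|\ell|$ vanish.

For the other terms with $\ell+j\ne0$, use the $m$ isolated $|\ell|$-edges of the graph with lengths $|\ell|$ and $|\ell+j|$. Their sum is conditionally independent of $\beta_{\ell+j}$, and for $m\ge2$ its density is at most $C/\sqrt m$. The term's expectation is therefore at most

$$C|t|\,E\big[\beta_{\ell+j}^2(1+m)^{-1/2}\big]+E\big[|\beta_{\ell+j}|1_{\{m\le1\}}\big].$$

By (9) with no figure, $E(1+m)^{-1}\le C/(1+n_\ell)$ and $\Pr(m\le1)\le Ce^{-cn_\ell}$. By (4) and the cumulant bound, $\|\beta_{\ell+j}\|_{L^4}^2\le C(1+|j|)^\gamma(1+n_\ell)$. Summing over $\ell$, and treating the second expectation as in (13), gives at most $C(1+|j|)^C(|t|Q\sqrt n+W)$.

Take $t=\epsilon/\sqrt Q$ and apply these bounds at $\pm2t$. The preceding terms contribute at most $tM(C\epsilon+o(1))$ in expectation. On the event $\beta_0\le2M$, the terms with $\ell=-j$ contribute at most $CtM\sum_j|u_j|1\{|z_j|\le4\epsilon\}$, which obeys the same bound. Hence $D(\pm2t)\le\sqrt\epsilon\,tM$ with probability at least $1-C\sqrt\epsilon-o(1)$.

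The limit $\sum u_jy_j$ has a bounded density. So $|\sum_{j\ge1}u_jY_j|\ge2\sqrt\epsilon\,M$ with probability at least $1-C\sqrt\epsilon-o(1)$. On these events, one choice of sign in (14) yields

$$\min F\le F(0)-2\epsilon^{3/2}M/\sqrt Q .$$

On the other hand, convexity and Proposition 1 give $F(\hat u)\ge F(0)-O_P(M)\|\hat u\|_1$, uniformly in $\hat u\in V$. As $\epsilon$ is arbitrary, $\sqrt Q\|\hat u\|_1$ is bounded away from zero in probability, simultaneously for all minimizers. The map $\tilde h\mapsto\tilde h*R$ is a fixed linear isomorphism onto its range, so the angle between the corresponding filter and $h$ is at least $c\min(1,\|\hat u\|_1)$. □

## 7. EXAMPLES

**Uniform arrivals.** For $\varphi=v=1$ we have $\gamma=c_*=1$ and $\theta=M^3/Q^2$. Also $\psi(t)=1-|t|$, $\Psi=(1-|t|-|t'|)_+$, and

$$\Phi(x)=4\sqrt{2/\pi}\,\big(2-\sqrt x-\sqrt{1-x}\big),\qquad\int_0^1\Phi=2\lambda=\frac83\sqrt{\frac2\pi},$$

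$$\int_0^1\Phi^2=8-\frac{32}{3\pi},\qquad\iint\kappa(t)\kappa(t')\Psi=4-\frac{32}{3\pi}.$$

With independent standard normal $X_j,X_j'$, the slope variables in (7) become

$$y_j=\operatorname{sgn}X_j+\frac43\sqrt{\frac2\pi}\,X_j+\sqrt{17-\frac{398}{9\pi}}\;X_j' .$$

Their law does not depend on the source, which enters $\mathcal P$ only through $V$. For $P=K=1$ and a pole at $z_0$, the space $V$ is spanned by $u_j=z_0^{|j|-1}$, $j\ne0$.

**Decaying echoes.** A fixed profile $v(x)\propto e^{-\alpha x}$ is covered by the model. It does not change the exponent, which depends only on $\varphi$.

**Growing echo density.** In the image model of a room [7], the number of reflections per unit delay grows quadratically. Taking $\varphi(x)=3x^2$, with independent arrivals cut off at delay $Q$, gives $\gamma=3$ and a threshold of $Q^{4/5}$.

## 8. CONCLUSION

For the random integer-delay channels (2), we have located the breakdown of ℓ₁ multipath mitigation and found its limiting success probability. The method is consistent with high probability as long as the sparsely filled ends of the channel's autocorrelation contain many more lags than there are paths. For uniform arrivals this permits $o(Q^{2/3})$ paths, even when the target sequence has a vanishing proportion of zeros. Beyond the threshold its asymptotic error is at least of the Y-W order $Q^{-1/2}$.

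The analysis takes the observation length to infinity for each channel. It does not cover fractional delays, a dominant direct path, additive noise, or the multiple-sensor version of [1].

## REFERENCES

[1] A. Yeredor, "Multipath mitigation in spectrum estimation using ℓ₁ minimization," *Proc. EUSIPCO*, Lausanne, 2008.

[2] A. Yeredor, "On the consistency of ℓ₁-norm based AR parameters estimation in a sparse multipath environment," *Proc. IEEE ICASSP*, 2009.

[3] V. Saligrama and M. Zhao, "Compressed blind de-convolution," arXiv:0910.0239, 2009.

[4] Q. Sun and D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053, 2021.

[5] D.J. Katz and M.E. Ramirez, "Limiting moments of autocorrelation demerit factors of binary sequences," arXiv:2307.14566, 2023.

[6] P. Breuer and P. Major, "Central limit theorems for non-linear functionals of Gaussian fields," *J. Multivariate Anal.*, 13, pp. 425-441, 1983.

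[7] J.B. Allen and D.A. Berkley, "Image method for efficiently simulating small-room acoustics," *J. Acoust. Soc. Am.*, 65, pp. 943-950, 1979.
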